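\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cG}{{\cal G}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sparse data from Anti-Wishart matrices\\ with a non-integer number of rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complex $k\times k$ Wishart matrix with $n<k-1$ degrees of freedom exists only for integer $n$. We show that this restriction disappears, in most of that range, when the matrix is sparsely observed. There is an absolute constant $c>0$ such that, for large $k$ and any covariance, the joint distribution of any $k^{1+c}$ entries or linear combinations of entries continues to a probability distribution for every real $n\ge k^{1-c}$. This gives a sublinear existence bound for the multivariate gamma distribution. It also gives a sublinear exponent for the complete monotonicity of inverse powers of spanning tree polynomials of sparse graphs. The constant $c$ is small, and the optimal exponent is not determined.
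\end{abstract}

\section{Introduction}

A Wishart matrix $\Omega={\cal A}^\dagger{\cal A}$, built from a Gaussian $n\times k$ matrix $\cal A$, is seldom observed in full. Its diagonal follows the multivariate gamma distribution of Krishnamoorthy and Parthasarathy \cite{KP}. Its entries on a sparse graph are the sufficient statistics of a Gaussian graphical model. The squared distances between its underlying vectors, taken along the edges of a graph, have a power of the spanning tree polynomial as their Laplace transform \cite{SS}.

Janik and Nowak \cite{JN} inverted the characteristic function $\det(1+i{\cal T})^{-n}$ of $\Omega$ by a recurrence in $n$ and $k$. In the Anti-Wishart case $n<k$ the recurrence stops after $n$ steps at a delta function, and they observed that $n$ can be read off in this way. They left the case of sparse data open. Here we ask whether sparse data retain even the fact that $n$ is an integer. For the whole matrix the answer is Gindikin's theorem \cite{GI,FK}: $\det(1+i{\cal T})^{-n}$ is a characteristic function exactly when $n\in\{0,1,\dots,k-1\}$ or $n>k-1$. For partial data one restricts $\cal T$ to a linear subspace and asks which real $n$ are then allowed.

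For data of size comparable to $k$, the general sufficient conditions known to us are linear in $k$. Royen \cite{RO} proved that the real $k$-variate gamma distribution exists when the number of degrees of freedom exceeds $\lfloor (k-1)/2\rfloor$. Scott and Sokal \cite{SS} posed the problem for graphs and solved it for exponents below one. Salazar \cite{SA} gave a sufficient condition in terms of treewidth, which can be of order $k$ even for cubic graphs. For hyperbolic polynomials in place of determinants, the Lorentz quadratic form shows that a bound linear in the number of variables cannot be improved \cite{SS}.

We prove that $n\ge k^{1-c}$ suffices for any $m\le k^{1+c}$ linear observations, once $k$ is large. The positivity is exact, and it is uniform in the covariance and in the observations. We do not reach the order $\sqrt m$, which is necessary in general and which we expect to be sufficient.

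Section 2 states the result. Section 3 gives an integral representation and two local estimates. Section 4 constructs the continuation in $n$, and section 5 proves that it is nonnegative. Section 6 contains the applications. Real matrices and the proof of one local estimate are treated in the appendices.

\section{Partially observed Wishart matrices}

\begin{theorem}
There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, let $A_1,\dots,A_m$ be Hermitian $k\times k$ matrices with $m\le k^{1+c}$, and let $\Sigma>0$. For every real $n\ge k^{1-c}$ there is a probability measure $\pi$, carried by the closure of $\{(\tr A_jX)_j:X>0\}$, such that
\[
\int e^{-t\cdot y}\,\pi(dy)=\det\Big(1+\Sigma\sum_j t_jA_j\Big)^{-n}
\qquad\text{whenever }\Sigma^{-1}+\sum_j t_jA_j>0 .
\]
\end{theorem}

We may assume $\Sigma=1$ and $n\le k$. We write $|\cdot|$ for the Hilbert--Schmidt norm and $\|\cdot\|$ for the operator norm. The letters $C$ and $c_1$ denote large and small positive absolute constants.

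Put $\kappa=k^c$, and call a quantity \emph{moderate} if it is at most $\kappa^C$. We choose $c$ last, so that all moderate quantities in the proof are below $k^{1/10}$. We take $k$ so large that $\kappa\ge\log k$. The spaces of observations will have dimension at most $M=\kappa^Ck$, or $2M$ inside a proof. The value of $M$ is fixed in section 5, independently of the constants in sections 3 and 4. The letter $B$ denotes a quantity $\exp(\kappa^Ck)$ which may change from line to line.

\subsection*{Slices}

For $\RE\nu>k$ let $\rho_\nu(X)$ be the multiple of $(\det X)^{\nu-k}$ for which
\begin{equation}\label{e.lap}
\int_{X>0}e^{-\nu(\tr TX-k)}\rho_\nu(X)\,dX=(\det T)^{-\nu}.
\end{equation}
Let $\Lambda$ be a real space of Hermitian matrices containing a positive definite one. A \emph{slice} for $\Lambda$ is a nonempty set $\cS=(X_0+\Lambda^\perp)\cap\{X>0\}$. It is bounded. Let $C_X$ be the quadratic form $\tr AXAX$ on $A\in\Lambda$, and put
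\[
P_\nu(\cS)=\int_\cS\rho_\nu,\quad J(X)=(\det C_X)^{1/2},\quad
\Psi_\nu(X)=\frac{(\det X)^\nu}{J(X)},\quad \Psi^*_\nu(\cS)=\sup_\cS\Psi_\nu .
\]
Measures and determinants refer to the trace inner product. Our task is to continue $P_\nu$ analytically to $\nu=n$ and to show that $P_n\ge0$.

To \emph{refine} a slice is to enlarge $\Lambda$ to a space $\Lambda^+$, that is, to observe more linear functions of $X$. This divides $\cS$ into \emph{children} $\cS_z$, indexed by $z\in\Lambda^+\ominus\Lambda$. A change of coordinates $X\mapsto gXg^\dagger$ multiplies $P_\nu$ and $\Psi_\nu$ by the same factor, namely $|\det g|^{2\nu}$ times a number independent of $\nu$. We may therefore move any chosen point to $1$.

The \emph{center} $W$ of a slice is the maximizer of the determinant. For $X\in\cS$, the eigenvalues $x_i$ of $W^{-1}X$ have sum $k$. Hence the \emph{drop} $d=\log(\det W/\det X)$ satisfies
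\begin{equation}\label{e.drop}
d=\sum_i(x_i-1-\log x_i),\qquad e^{-1-d}\,W\le X\le kW .
\end{equation}
If $d\le1/10$, then $W/2\le X\le2W$.

\section{Integral representation}

Let $V\subset\mathbb C^k$ have dimension $v$, let $U=V^\perp$, and let $\Herm(V)$ be the Hermitian matrices supported on $V$. For Hermitian $Y$ let $Y_U$ be the $U\times U$ block and $r$ the $U\times V$ block, and put
\[
q(Y)=\tr r^\dagger(1+Y_U^2)^{-1}r .
\]
Suppose $\Herm(V)\subset\Lambda$, and put $\Lambda'=\Lambda\ominus\Herm(V)$. On a slice through $X_0$ the $V\times V$ block of $X$ is a constant $S$. For Hermitian $\Xi$ with zero $V\times V$ block and large $\nu$,
\begin{multline}\label{e.rep}
\int_\cS e^{-\nu(\tr(1+i\Xi)X-k)}\rho_\nu
=\Big(\frac\nu{2\pi}\Big)^{\dim\Lambda'}\rho^{(v)}_\nu(S)\,e^{-\nu(\tr S-v)}\\
\times\int_{\Xi+\Lambda'}e^{i\nu\tr(Y-\Xi)X_0}\,
e^{-\nu\tr Sr^\dagger(1+iY_U)^{-1}r}\det(1+iY_U)^{-\nu}\,dY ,
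\end{multline}
where $\rho^{(v)}_\nu$ is the function $\rho_\nu$ in size $v$. This is a block form of the recurrence in \cite{JN}. To derive it, fix $S$ and take the Fourier transform. The Schur complement of $S$ is integrated by (\ref{e.lap}), with $\nu$ and $k$ lowered by $v$. The integral over the off-diagonal block is then Gaussian.

For integer $\nu\ge v$ the same transform is that of the Wishart law conditioned on its block $S$, which is a positive measure. For moderate $v$, $n/2\le\nu\le n$ and $S\ge1/100$, Stirling's formula bounds the factor in front of the integral by $B$.

The integral in (\ref{e.rep}) may diverge when many observations involve a common direction. Such directions must be put into $V$.

\begin{lemma}\label{l.conv}
For every $\Lambda$ there is a subspace $V_1$ of moderate dimension with the following property. Let $V\supset V_1$ have moderate dimension and let $1/2\le W\le2$. Replace $\Lambda$ by $\Lambda+\Herm(V)$ and pass to coordinates in which $W=1$. Then, for every $\Xi$,
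\begin{equation}\label{e.conv}
\int_{\Xi+\Lambda'}e^{-nq(Y)/200}\det(1+Y_U^2)^{-n/5}\,dY\le B ,
\end{equation}
where $B$ does not depend on $V$.
\end{lemma}

\begin{proof}
Put $h=n/10^4$. For $\theta>0$ let $X_1$ maximize $(\det X)^h\det(C_X+\theta)^{-1/2}$ over $0<X\le1$. Let $V_1$ be the range of $1-X_1$, and $U_1=V_1^\perp$. Multiplying $X_1$ by $e^u$ on $V_1$ and differentiating at $u=0$ gives $h\dim V_1\le M$.

Let $0<G\le W$ have its $V_1$ block at least $1/s$, where $s\ge1$, and put $D=\det G/\det W$. The parallel sum $X_2=(X_1^{-1}+(2kG)^{-1})^{-1}$ satisfies
\[
\det X_1/\det X_2\le\det(1+WG^{-1}/k)\le e/D .
\]
The form $C_{X_2}+\theta$ lies below both $C_{X_1}+\theta$ and $C_{2kG}+\theta$, hence below twice their parallel sum. The maximality of $X_1$ therefore gives
\[
\det(C_{2kG}+\theta)\ge2^{-M}(D/e)^{2h}\det(C_{X_1}+C_G).
\]
Write $G=ww^\dagger+G'$, where $G'$ is the Schur complement on $U_1$. The form $C_{X_1}+C_G$ dominates
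\[
|A_{U_1}|^2+|w^\dagger Aw|^2+|G'^{1/2}Aw|^2 .
\]
With the projection on $U_1$ in place of $G'$, this is at least $(Cs)^{-2}|A|^2$. Restoring $G'$ multiplies the determinant by at least $\det(G'/2)^{2\dim V_1}\ge B^{-1}D^{2\dim V_1}$.

Let $\theta\to0$ along a sequence on which $V_1$ converges. Each dimension added to $\Lambda$ multiplies $J(G)$ by at least $\lambda_{\min}(G)\ge D/2$. For the enlarged space, in coordinates with $W=1$, we obtain
\begin{equation}\label{e.J}
J(G)\ge B^{-1}s^{-M}(\det G)^{2h}\qquad\text{if } 0<G\le1,\quad G_{VV}\ge1/s .
\end{equation}

We finish by a change of variables, in the spirit of Barthe's proof of the Brascamp--Lieb inequality \cite{BA}. Map $Y\in\Xi+\Lambda$ to the projection of $\arctan Y$ on $\Lambda$. This map is the gradient of a strictly convex function, so it is injective. Its image lies in a ball of radius $2\sqrt k$. The divided differences of $\arctan$ at $\lambda,\lambda'$ are at least $(1+\lambda^2)^{-1/2}(1+\lambda'^2)^{-1/2}$. The Jacobian is thus at least $J(G)^2$ with $G=(1+Y^2)^{-1/2}$, and
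\[
\int_{\Xi+\Lambda}J(G)^2\,dY\le B .
\]
Restrict $Y_{VV}$ to the unit ball around the value that makes
$\Theta=1+iY_{VV}+r^\dagger(1+iY_U)^{-1}r$ Hermitian. Then $\RE\Theta\ge1$, $\|\Theta\|\le2+q$ and $|\det\Theta|\le e^{q+1}$. Moreover
\[
G_{VV}\ge(G^2)_{VV}=\RE\Theta^{-1}\ge(2+q)^{-2},\qquad
\det G=|\det\Theta|^{-1}\det(1+Y_U^2)^{-1/2}.
\]
By (\ref{e.J}), $BJ(G)^2$ dominates the integrand of (\ref{e.conv}).
\end{proof}

\begin{lemma}\label{l.pos}
For every $\Lambda$ there is a subspace $V$ of moderate dimension such that each slice for $\Lambda+\Herm(V)$ whose center satisfies $1/2\le W\le2$ has
\[
P_\nu\ge B^{-1}\Psi_\nu(W)\qquad(n/2\le\nu\le n).
\]
\end{lemma}

Here $P_\nu$ is continued by (\ref{e.rep}) and (\ref{e.conv}). The proof is in Appendix B. We say that $V$ is \emph{adapted} to $\Lambda$ at the point $1$. If $1\in\Lambda$, a slice passing within distance $1/k$ of $1$ has $1/2\le W\le2$ and $\Psi_\nu(W)\ge B^{-1}$. Indeed, its center has the same trace as the nearby point and no smaller determinant.

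\section{Continuation in the number of rows}

\begin{lemma}\label{l.up}
There is a moderate integer $\delta$ with the following property. If $\mu\ge n/2$ and $\Psi^*_\mu(\cS)<\infty$, then $P_\nu(\cS)$ continues analytically to $\RE\nu\ge\mu+\delta$, and
\begin{equation}\label{e.up}
|P_\nu(\cS)|\le B\,(\det W)^{\nu-\mu}\,\Psi^*_\mu(\cS)\qquad(\mu+\delta\le\nu\le n).
\end{equation}
For the other $\nu$ in this half-plane the same bound holds, with $\RE\nu$ in the exponent and a locally bounded function of $\nu$ in place of $B$. For a smooth weight $w\ge0$ the integral $\int_\cS w\rho_\nu$ also continues, and it is nonnegative at integers.
\end{lemma}

\begin{proof}
We construct a partition of unity indexed by a tree. A node at depth $j$ carries a weight $\chi_1\cdots\chi_j$. On $\cS$ this weight vanishes outside a convex set
\[
{\cal P}=\{X\in\cS:\ u_i^\dagger Xu_i\le1/10,\ i\le j\}.
\]
Empty sets are discarded. Move the maximizer of the determinant on $\cal P$ to $1$, so that $\tr X\le k$ on $\cal P$. Take $V=V_1$ from Lemma \ref{l.conv}.

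On the set of blocks $S=X_{VV}\ge0$ with $\tr S\le k$, choose a smooth partition $1=\chi_0+\sum_u\chi_u$. Here $u$ runs over a $(100k)^{-1}$-net of the unit sphere of $V$. We require $S\ge1/100$ on the support of $\chi_0$, and $u^\dagger Su\le1/10$ on that of $\chi_u$. Mollifying indicator functions gives such a partition, supported in a ball of radius $2k$, with derivatives up to order $v^2+1$ bounded by $\exp(\kappa^C)$.

The factor $\chi_0$ defines a leaf, and the factors $\chi_u$ define at most $\exp(\kappa^C)$ new nodes. At a new node the maximal determinant has decreased by a factor of at least $e$. The weights of the leaves therefore sum to $1$ on $\cS$.

Consider the leaf attached to a node of depth $j$, in the coordinates of that node. The Lagrange conditions for the maximizer give $\lambda_i\ge0$ such that, on $\cS$,
\[
1=e^{-\nu(\tr X-k)}\prod_{i\le j}e^{-\nu\lambda_i(1/10-u_i^\dagger Xu_i)} .
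\]
Absorb the $i$th factor of the product into $\chi_i$. The function $\chi_i$ vanishes to all orders at $u_i^\dagger Xu_i=1/10$. By Taylor's formula the derivatives of the new function up to order $v^2+1$ are still bounded by $\exp(\kappa^C)$, uniformly in $\lambda_i$. It depends on $v^2$ variables, so its Fourier transform has $L^1$ norm at most $\exp(\kappa^C)$.

Expand these $j$ functions in plane waves, refine by $X_{VV}$, and apply (\ref{e.rep}) and (\ref{e.conv}). The leaf is bounded by $B\exp(j\kappa^C)$ times the value of $\Psi_\nu$ at the maximizer. That value is at most
\[
e^{-j(\nu-\mu)}(\det W)^{\nu-\mu}\Psi^*_\mu(\cS).
\]
The sum over the tree converges for a suitable moderate $\delta$, which proves (\ref{e.up}).

We may keep the real number $\nu$ in the exponentials fixed and let the index of $\rho$ be complex. The estimates then change by a locally bounded factor common to all leaves. This gives the continuation. A smooth weight $w$ is expanded in plane waves in the same way. At an integer, each term is an integral of values of the density of a positive measure with integrable Fourier transform, so it is nonnegative.
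\end{proof}

\begin{lemma}\label{l.low}
Let $\mu\ge n/2$ and $\Psi^*_\mu(\cS)<\infty$, and let $p$ be an integer with $\mu+\delta\le p\le n$. For every refinement, including the trivial one,
\[
\int\Psi^*_p(\cS_z)\,dz\le B\,P_p(\cS).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l.up}, the continued integrals $\int_\cS w\rho_p$ define a positive measure of mass $P_p(\cS)$. Take any $X\in\cS$ and move it to $1$. Enlarge $\Lambda^+$ first by $1$ and then by $\Herm(V)$, with $V$ adapted at $1$. This adds moderately many coordinates $z'$.

By Lemma \ref{l.pos} and analytic continuation, the $(z,z')$-marginal of our measure has density at least $B^{-1}$ on a ball of radius $1/k$. In the original coordinates, the $z$-marginal therefore has density at least $B^{-1}\Psi_p(X)$ near $z(X)$, where $\Psi_p$ is formed with $\Lambda^+$. Countably many such neighborhoods suffice to take the supremum over $X$.
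\end{proof}

By Lemma \ref{l.low}, the function $\Psi^*_{\mu+2\delta}(\cS_z)$ is integrable in $z$. Lemma \ref{l.up} and dominated convergence then continue Fubini's identity:
\begin{equation}\label{e.add}
P_\nu(\cS)=\int P_\nu(\cS_z)\,dz\qquad(\nu\ge\mu+3\delta).
\end{equation}

We start from the slice $\tr X=k$, which has $\Psi^*_{n/2}<\infty$, and make only moderately many successive refinements. After omitting a null set of children at each step, all our slices have $\Psi^*_{0.51n}<\infty$. From now on
\[
a=0.55\,n,\qquad p=\lceil0.6\,n\rceil .
\]
Then $\Psi_a$ attains its maximum on each slice, and (\ref{e.add}) holds for $\nu=p$ and $\nu=n$. The last two lemmas give a fixed $B_1=\exp(\kappa^Ck)$ such that
\begin{equation}\label{e.comp}
|P_n(\cS)|\le B_1(\det W)^{n-p}P_p(\cS).
\end{equation}

The first refinement is by $A_1,\dots,A_m$. For positive definite $T$ in the span of $1,A_1,\dots,A_m$, the quantity $\tr TX$ is a function $T(z)$ of the child. Radial integration in (\ref{e.lap}), followed by continuation, gives
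\[
(\det T)^{-n}=\text{const}\cdot\int T(z)^{-nk}P_n(\cS_z)\,dz
\]
with a positive constant. Each $T(z)^{-nk}$ is the Laplace transform of a positive measure on a ray. It remains to prove that $P_n(\cS_z)\ge0$.

\section{Positivity of the distribution}

We refine until a slice is either positive by Lemma \ref{l.pos} or negligible by (\ref{e.comp}). The difficulty is that the mass of a slice may be spread over arbitrarily many scales, while only moderately many refinements are allowed. We will show that each passage to a new scale uses up about $n$ of the original observations, so that there are few such passages.

Put $K=120\kappa k/a$ and $\eps=1/K$. Let $\ell_0$ be a sufficiently large moderate number, chosen after $M$ and $B$. In particular $\eps^2\ell_0\ge C\log k$.

A \emph{position} consists of the following data:
\begin{itemize}
\item a slice $\cS$, with space $\Lambda$ and center $W$, and a \emph{floor} $\varphi\ge-\infty$;
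\item a subspace $V$ with $\Herm(V)\subset\Lambda$, which we also regard as a $k\times v$ matrix normalized by $V^\dagger XV=1$ on $\cS$;
\item the center $W_r$ of some slice containing $\cS$, and numbers $\sigma$ and $g\ge3\sigma/4$, such that
\begin{equation}\label{e.frozen}
|W_r^{-1/2}(X-X')V|\le e^{-g}\qquad(X,X'\in\cS).
\end{equation}
\end{itemize}
Put $\gamma=\eps\sigma/100$. Initially $V=0$, $W_r=W$, $\varphi=-\infty$ and $g=\sigma=\infty$. We prove by backward induction on the number of moves that
\begin{equation}\label{e.claim}
P_n(\cS)\ge-B_1e^{(n-p)\varphi}P_p(\cS).
\end{equation}
At the initial position this is the required positivity.

Let $\Lambda_0=\{A\in\Lambda:A_U=0\}$. At the end of the section we check that the number of moves and $v$ are moderate, that $\dim\Lambda/\Lambda_0\le2\kappa k$, and that $g\ge3\sigma/4$ persists.

\subsection*{The moves}

\emph{Stop.} If $\log\det W<\varphi$, then (\ref{e.claim}) follows from (\ref{e.comp}).

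\emph{Repair.} Otherwise, suppose that the drop $d$ of $W$ from $W_r$ exceeds $\gamma$. In coordinates with $W_r=1$, all but at most $\sqrt k$ eigenvalues of $W$ are at least $e^{-1-d/\sqrt k}$. Refine by $x^\dagger XV$ for the exceptional eigenvectors $x$. Replace $W_r$ by $W$ and lower $g$ by $1+d/\sqrt k$. This preserves (\ref{e.frozen}), and (\ref{e.claim}) passes from the children to $\cS$ by (\ref{e.add}).

\emph{Test.} In the remaining case move a maximizer of $\Psi_a$ on $\cS$ to $1$. Factor $J=J_0J_1$, where $J_0$ comes from $\Lambda_0$ and $J_1$ from the quotient form on $\Lambda/\Lambda_0$.

For $Z\in\cS$, the form $C_Z$ is the identity on $\Herm(V)$. On $\Lambda_0/\Herm(V)$ it equals $2\tr r^\dagger Z'r$, where $Z'\le Z_U$ is the Schur complement. Thus $J_0(Z)\le\det(1+Z)^v$.

Suppose $\tr Z\le e^\ell$ with $\ell\ge\ell_0$, and put $Z_\theta=1-\theta+\theta Z$ for $0\le\theta\le1/2$. Since $\Psi_a(Z_\theta)\le1$ and $1+Z_\theta\le3Z_\theta$,
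\begin{equation}\label{e.opt}
(a-v)\log\det Z_\theta\le2kv+\log J_1(Z_\theta)\le2kv+2\kappa k\ell .
\end{equation}
Taking $\theta=1/2$ and $\theta=1/k$ gives
\begin{equation}\label{e.dets}
\log\det Z\le2\log\det Z_{1/2}\le K\ell,\qquad\log\det(1+Z/k)\le K\ell .
\end{equation}

Now refine by the trace $s$. On the child $\cS_s$ put $\ell=\max(\ell_0,\log s)$, and raise the floor to $\max(\varphi,-10K\ell)$.

Suppose first that $\ell=\ell_0$. Refine repeatedly by the block of $X$ on a subspace adapted at the current center. A child whose center drops by at most $1/10$ is positive by Lemma \ref{l.pos}, and is not refined further. By (\ref{e.dets}), all other branches fall below the floor within $110K\ell_0+1$ rounds. This proves (\ref{e.claim}) for $\cS_s$ with the new floor.

These slices also provide a surplus. For $\cS_s$ passing within $1/k$ of $1$, the positive children of the first round contribute at least $B^{-1}$. Their integral over $s$ is again at least $B^{-1}$, with $B$ independent of $\ell_0$.

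The surplus pays for raising the floor. Adding the trace multiplies $J(Z)$ by at least $\lambda_{\min}(Z)\ge\det Z/\det(1+Z)$. Hence $\Psi^*_{a+1}(\cS_s)\le2^ke^{K\ell}$, and (\ref{e.up}) gives $P_p(\cS_s)\le Be^{pK\ell}$. The children with $s\le e^\ell$ fill an interval of length at most $2e^\ell$. Therefore
\[
B_1\int e^{-10(n-p)K\ell}P_p(\cS_s)\le Be^{-n\ell_0},
\]
which is smaller than the surplus by the choice of $\ell_0$. So (\ref{e.claim}) holds for $\cS$ with its old floor, provided it holds for the children with $\ell>\ell_0$ with their new floors.

\subsection*{Children with a large trace}

Let $\ell=\log s>\ell_0$, and rename the old subspace $V_0$. Let $V$ be spanned by $V_0$ and the eigenvectors of the center of $\cS_s$ with eigenvalue above $e^{\eps\ell}$. By (\ref{e.dets}) we have added at most $2K^2$ dimensions. By (\ref{e.drop}), $\|Z_U\|\le e^{2\eps\ell}$ on $\cS_s$.

Refine by $X_{VV}$. Let $W_1$ be the center of a child, and normalize $V=(V_0,V_1)$ on it. If $\log\det W_1$ is below the floor, we stop. If the drop of $W_1$ from $W_r$ exceeds $\gamma$, the test \emph{fails}. We then refine by all of $XV_1$, which preserves (\ref{e.frozen}). The next move is a repair or a stop.

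Otherwise the test \emph{succeeds}. We show that (\ref{e.frozen}) can be restored while at least $a/10$ coordinates of $XV_1$ are left out of the refinement.

Apply the first inequality of (\ref{e.opt}) to $Z=W_1$ and $\theta=1/k$. Since $\tr W_1=e^\ell$, it gives $\log J_1(1+W_1)\ge a\ell/3$. The quotient form has at most $2\kappa k$ eigenvalues, each at most $e^{3\ell}$. At least $a/9$ of them must exceed $e^{20\eps\ell}$. So there is a subspace of $\Lambda$ of dimension at least $a/9$ on which
\[
C_{1+W_1}(A)\ge e^{20\eps\ell}|A|^2 .
\]
By (\ref{e.dets}) and the floor, the eigenvalues $y$ of $W_1$ satisfy $\sum\log\frac{1+y}{2\sqrt y}\le6K\ell$. At most $18K^2$ of them lie outside $[e^{-\eps\ell},e^{\eps\ell}]$. Let $F$ be spanned by their eigenvectors and by $W_1V$.

Require in addition that the $F\times F$ block of $A$ vanish. This leaves a space $\cal M$ of dimension at least $a/10$. In an eigenbasis of $W_1$ one sees that $C_{1+W_1}(A)\le4e^{2\eps\ell}(C_{W_1}(A)+|A|^2)$ on $\cal M$. Hence
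\begin{equation}\label{e.big}
C_{W_1}(A)\ge e^{16\eps\ell}|A|^2\qquad(A\in{\cal M}).
\end{equation}

Take successive Schur complements along $V_0$ and $V_1$:
\[
W_1=w_0w_0^\dagger+w_1w_1^\dagger+W',\qquad w_0=V_0+u,\quad u=(W_1-1)V_0 .
\]
Here $W'$ is supported on $U$ and $\|W'\|\le e^{2\eps\ell}$. We claim that
\begin{equation}\label{e.rot}
w_0w_0^\dagger\le\min(e^{2\gamma},e^{\eps\ell})\,(1+w_1w_1^\dagger+W').
\end{equation}
There is nothing to prove if $V_0=0$. If $\ell\le\sigma$, then $W_r\le e^{\ell+\gamma+1}$, so (\ref{e.frozen}) gives $|u|\le1$ and the claim follows. If $\ell>\sigma$, then $2\gamma\le\eps\ell$. We use $1\le kW_r\le ke^{\gamma+1}W_1$ on the vectors $x-V_0u^\dagger x$ with $x\perp V_0$. This gives $uu^\dagger\le ke^{\gamma+1}(w_1w_1^\dagger+W')$, and the claim follows again.

In coordinates with $W_1=1$, an element of $\cal M$ has zero $V\times V$ block. Its other blocks are
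\[
A^{(0)}=W'^{1/2}Aw_0,\qquad A^{(1)}=W'^{1/2}Aw_1,\qquad A^{(2)}=W'^{1/2}AW'^{1/2}.
\]
We have $|A^{(2)}|\le e^{2\eps\ell}|A|$. By (\ref{e.rot}),
\[
|A^{(0)}|^2\le\min(e^{2\gamma},e^{\eps\ell})\big(|A^{(1)}|^2+2e^{4\eps\ell}|A|^2\big).
\]
Comparison with (\ref{e.big}) gives $|A^{(1)}|\ge e^{7\eps\ell}|A|$. Thus $A\mapsto A^{(1)}$ is injective on $\cal M$, and
\[
|A^{(0)}|\le2e^\gamma|A^{(1)}|,\qquad|A^{(2)}|\le e^{-5\eps\ell}|A^{(1)}| .
\]
Refine by the part of the $U\times V_1$ block of $X$ that is orthogonal to all the $A^{(1)}$.

Let $H$ be the difference of two points of a resulting child, with blocks $H^{(0)},H^{(1)},H^{(2)}$ in the same coordinates. Then $|H|\le2k$, and $|H^{(0)}|\le e^{\gamma-g}$ by (\ref{e.frozen}). Also $H^{(1)}=A^{(1)}$ for some $A\in\cal M$. The relation $\tr AH=0$ gives
\[
|H^{(1)}|\le2e^{2\gamma-g}+ke^{-5\eps\ell},
\]
where the first term is absent if $V_0=0$. Therefore (\ref{e.frozen}) holds after the replacements
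\[
W_r\to W_1,\qquad g\to\min(g-4\gamma,\,3\eps\ell),\qquad\sigma\to\min(\sigma,\eps\ell).
\]
At the first success the new value of $g$ is simply $3\eps\ell$.

\subsection*{Counting the moves}

Follow a branch for as long as it has at most $K$ successes. After the first success, $\sigma/\eps$ is the smallest $\ell$ of any success so far. By (\ref{e.dets}), $\log\det W_r$ is at most $11K^2\sigma$ above the floor.

Each repair lowers $\log\det W_r$ by more than $\gamma$. There are thus at most $1100K^3$ repairs between two successes, and at most $R=CK^4$ moves in all. It follows that $v\le2K^2R$ and $\dim\Lambda\le\kappa^Ck$, independently of $\ell_0$. This fixes $M$, since the rounds with $\ell=\ell_0$ add fewer than $k$ dimensions. Apart from the traces, all observations added to a position lie in $\Lambda_0$. Hence $\dim\Lambda/\Lambda_0\le2\kappa k$.

Measured in units of the current $\sigma$, the total loss in $g$ is at most
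\[
K\cdot\frac{4\eps}{100}+R\Big(\frac1{\eps\ell_0}+\frac{11K^2}{\sqrt k}\Big)<\frac14 .
\]
So $g\ge3\sigma/4$ throughout.

Finally consider $\Phi=(k-v)^2-\dim\cS$, which is initially at most $2\kappa k$. At the beginning of a test $W\ge e^{-\gamma-1}W_r$. In coordinates with $W=1$, (\ref{e.frozen}) then shows that no nonzero direction of $\cS$ has zero $U\times U$ block. Hence $\Phi\ge0$ at that moment.

Counting the added observations shows that a move increases $\Phi$ by at most $1+v^2+2v\sqrt k$, and that a success subtracts at least $a/10$ from this. The increases total less than $a/10$. The number of successes is therefore at most $20\kappa k/a+2<K$. Every branch ends within $R$ moves, which completes the proof of (\ref{e.claim}) and of the theorem.

\section{Gamma distributions and spanning trees}

Throughout this section $k\ge k_0$. The theorem also covers matrices of size less than $k$, by adding an unobserved block.

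Observing the diagonal shows that
\[
\det\big(1+\Sigma\,{\rm diag}(t_1,\dots,t_k)\big)^{-\alpha}
\]
is the Laplace transform of a probability distribution on $[0,\infty)^k$ for every $\Sigma>0$ and every real $\alpha\ge k^{1-c}$. For comparison, the condition of \cite{RO} reads $\alpha>\frac12\lfloor(k-1)/2\rfloor$.

The moments of this distribution are the $\alpha$-permanents
$\sum_\tau\alpha^{{\rm cycles}(\tau)}\prod_iQ_{i\tau(i)}$, where $Q$ is obtained from $\Sigma$ by repeating indices \cite{VJ}. So for $\alpha\ge k^{1-c}$ the $\alpha$-permanent is nonnegative on all positive semidefinite matrices, of any size, with at most $k$ distinct rows. For non-integer $\alpha$ it can be negative when there is no such restriction \cite{BR}.

Let $T_G(x)$ be the spanning tree polynomial of a connected graph with at most $k$ vertices and at most $k^{1+c}$ edges. By the matrix-tree theorem it is the determinant of $\sum_ex_eA_e$ with $A_e\ge0$. Hence $T_G^{-\beta}$ is completely monotone on the positive orthant for every real $\beta\ge k^{1-c}$. Expanders of bounded degree have treewidth of order $k$. The threshold in the problem of \cite{SS} can therefore be smaller than the treewidth by a power of $k$.

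\section{Conclusions}

For large $k$, the integrality condition on $n$ is invisible in any $k^{1+c}$ linear observations of a Wishart matrix as soon as $n\ge k^{1-c}$. Some lower bound on $n$ is needed. A complete $r\times r$ block uses $m=r^2$ real observations, and it excludes all non-integer $n<r-1$.

We expect that $n\ge C\sqrt m$ is sufficient for every $k$. This would parallel the theorem of Barvinok and Pataki \cite{BV,PA} that $m$ feasible linear constraints on a positive semidefinite matrix have a solution of rank $O(\sqrt m)$. Our argument loses fixed powers of $m/n$ at several points and does not prove this.

\appendix
\section*{Appendix A -- Real matrices}

For a real Wishart matrix with $n$ degrees of freedom, the Laplace transform of the observations is $\det(1+2\Sigma\sum_jt_jA_j)^{-n/2}$, with $A_j$ and $\Sigma$ real symmetric. These matrices are Hermitian, so the theorem applies. For $k\ge k_0$ and $m\le k^{1+c}$, the distribution exists for every real $n\ge2k^{1-c}$.

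\section*{Appendix B -- Proof of Lemma \ref{l.pos}}

We first treat a Gaussian integral with a complex perturbation. The argument uses the complex Langevin equation of Parisi and Klauder \cite{PAR,KL}. For $\cG\subset\mathbb R^d$, let $\cG_t$ be the set of points of $\mathbb C^d$ at distance less than $t$ from $\cG$. If $\cG$ has standard Gaussian measure at least $1/2$, the isoperimetric inequality bounds the measure of $\mathbb R^d\setminus\cG_t$ by $e^{-t^2/2}$.

\begin{lemma}\label{l.gauss}
Let $\eta>0$ be sufficiently small, $R$ sufficiently large, and $d\le R^3$. Let $\cG=-\cG$ have Gaussian measure at least $1/2$. Let $f$ be holomorphic on $\cG_R$, with $|f|\le\eta R^2$ there and $f(-x)=\overline{f(x)}$ for real $x$. Let $0\le\chi\le1$ be smooth and even on $\mathbb R^d$, equal to $1$ on $\cG_{R/10}$ and to $0$ outside $\cG_{R/5}$, with $|\nabla\chi|\le1$. Then
\[
\E\,\chi e^f\ge\tfrac14e^{-\eta R^2}.
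\]
\end{lemma}

\begin{proof}
Multiply $\nabla f$ and $e^{-f}$ by a smooth cutoff equal to $1$ on $\cG_{R/2}$ and to $0$ outside $\cG_{3R/4}$. Call the results $F$ and $\psi$. Cauchy's estimates give
\[
|F|\le C\eta R,\quad{\rm Lip}\,F\le1/2,\quad|\psi|\le e^{\eta R^2},\quad{\rm Lip}\,\psi\le CRe^{\eta R^2}.
\]
Let $dZ=(F(Z)-Z)\,dt+\sqrt2\,d\beta$, where $\beta$ is a real Brownian motion, and put $u_t(z)=\E_z\psi(Z_t)$. The flow contracts distances by $e^{-t/2}$. It stays within $C\eta R$ of the Ornstein--Uhlenbeck process with the same real starting point and the same noise.

From a Gaussian starting point, the path therefore leaves $\cG_{R/2}$ before time $R^2$ with probability at most $e^{-c_1R^2}$. To see this, apply isoperimetry on a time grid of mesh $1/d$ and Gaussian tail bounds between grid points.

Along a path that stays in $\cG_{R/2}$, the derivative of $z\mapsto\psi(Z_t)$ is complex linear. For real $x$ in the support of $\chi$, the backward equation thus reads
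\[
\partial_tu=\Delta u+(\nabla f-x)\cdot\nabla u+{\cal E},
\]
where $|{\cal E}|$ is at most $CR\,{\rm Lip}\,\psi$ times the exit probability from $x$. Integrate against $\chi e^f$ and the Gaussian measure. After integration by parts, only $\cal E$ and a term containing $\nabla\chi$ remain. Both contribute at most $e^{(C\eta-c_1)R^2}$.

At time $0$ the integral is $\E\chi\ge1/2$. At time $R^2$ the function $u$ has Lipschitz constant at most $e^{-R^2/3}$. Hence $|u_{R^2}(0)\,\E\chi e^f|\ge1/4$, which is the required bound in absolute value. The same argument applies to $sf$ for $0\le s\le1$. The numbers $\E\chi e^{sf}$ are real and never zero, so they are positive.
\end{proof}

\subsubsection*{Choice of $V$}

Let $\Delta=n/\kappa^C$, with an exponent chosen large in the course of the proof. Let $E_i$ be an orthonormal basis of $\Lambda$. Let $V$ be spanned by the space $V_1$ of Lemma \ref{l.conv} and the eigenvectors of $\sum E_i^2$ with eigenvalue above $\Delta$. There are at most $M/\Delta$ of these.

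For a unit vector $x\in U$, the map $A\mapsto Ax$ on $\Lambda$ has squared Hilbert--Schmidt norm at most $\Delta$. Adding $\Herm(V)$ increases this by at most $v^2$. Passing to coordinates with $W=1$ changes it by a bounded factor. From now on $E_i$ is an orthonormal basis of $\Lambda'$ in these coordinates, with blocks $E_{i,U}$ and $r_i$. We have
\begin{equation}\label{e.deg}
\sum_i\big(E_{i,U}^2+r_ir_i^\dagger\big)\le C\Delta .
\end{equation}
Let $Y\in\Lambda'$ be Gaussian with density proportional to $e^{-\nu|Y|^2/2}$. By (\ref{e.rep}), $P_\nu$ equals $\E e^f$ times a factor at least $B^{-1}$, where
\[
f/\nu=\tfrac12|Y|^2-\tr\big(\log(1+iY_U)-iY_U\big)-\tr r^\dagger(1+iY_U)^{-1}r .
\]
It suffices to prove $\E e^f\ge e^{-\nu}$. Fix a small absolute constant $\zeta>0$. The constants $C$ and $c_1$ below do not depend on $\zeta$.

\subsubsection*{Large values of $Y_U$}

We show that
\begin{equation}\label{e.tail}
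\E\big[e^{\RE f};\ \|Y_U\|>\sqrt\zeta\,\big]\le e^{-c_1\zeta^2\nu+o(\nu)} .
\end{equation}
Let $b$ be a complex Gaussian $U\times V$ matrix with density proportional to $e^{-\nu|b|^2}$. Then
\[
e^{-\nu|Y|^2/2+\RE f}=\det(1+Y_U^2)^{v-\nu/2}\;\E_b\,e^{-\nu|r+Y_Ub|^2}.
\]
Let $L$ be a large moderate number. By Cauchy--Schwarz, the event $\|b\|>L$ contributes at most $e^{-c_1\nu L^2}e^{-\nu q/2}$ to $\E_b$. By (\ref{e.conv}) we can choose $L$, independently of $\Delta$, so that it contributes at most $e^{-\nu}$ to (\ref{e.tail}).

For $\|b\|\le L$, make the substitution $r'=r+Y_Ub$. It maps $\Lambda'$ onto a space $\Lambda_b$. Both this map and its inverse have norm at most $3L$. Its Gram operator $\Gamma$ satisfies
\[
\tr(\Gamma-1)\ge4\RE\tr b^\dagger N,\qquad|\Gamma-1|^2\le CL^2\tr b^\dagger Db ,
\]
where $N=\sum E_{i,U}r_i$ and $D=\sum E_{i,U}^2$. By (\ref{e.deg}), $|N|^2\le C\Delta M$ and $\|D\|\le C\Delta$, while $\tr D\le2M$. Using $\log x\ge x-1-CL^2(x-1)^2$ on the spectrum of $\Gamma$, we get
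\[
\E_b\big[(\det\Gamma)^{-1/2};\ \|b\|\le L\big]\le\exp\big(C(\Delta+L^4v)M/\nu\big)=e^{o(\nu)} .
\]

On $\Lambda_b$, map $(r',Y_U)$ to the projection of $(r',\arctan Y_U)$ on $\Lambda_b$. As in Lemma \ref{l.conv}, this map is injective. The logarithmic determinant of a compression of a positive operator is at least the trace of the compressed logarithm. Together with (\ref{e.deg}), this bounds the Jacobian below by $\det(1+Y_U^2)^{-CL^2\Delta}$.

For $\theta=\arctan\lambda$ we have $\log(1+\lambda^2)\ge\theta^2+\theta^4/6$. After the change of variables, the integrand on $\|Y_U\|>\sqrt\zeta$ is therefore at most $e^{-c_1\zeta^2\nu}$ times a Gaussian with $\nu$ replaced by $\nu-CL^2\Delta-2v$. This replacement changes the Gaussian integral by a factor $e^{o(\nu)}$, and (\ref{e.tail}) follows.

\subsubsection*{The main region}

We use the following bound for Gaussian series \cite{TR}. If $g_i$ are independent standard Gaussians and $T_i$ are matrices of size at most $d$, then
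\[
\E\Big\|\sum g_iT_i\Big\|\le C\sqrt{\log(2d)}\,
\max\Big(\Big\|\sum T_i^\dagger T_i\Big\|,\Big\|\sum T_iT_i^\dagger\Big\|\Big)^{1/2}.
\]
Apply it to $Y_U$, and to the operator $A\mapsto A_Ur$ on $\Lambda'$. For the latter, (\ref{e.deg}) and Bessel's inequality give
\[
\sum_i|A_Ur_i|^2\le C\Delta|A|^2,\qquad
\sum_{i,j}\big(\RE\tr w^\dagger E_{j,U}r_i\big)^2\le\sum_j|E_{j,U}w|^2\le C\Delta|w|^2 .
\]
So there is a symmetric set $\cG$ of probability at least $1/2$ on which
\[
|Y|\le C\sqrt{M/\nu},\qquad\|Y_U\|\le\omega,\qquad|A_Ur|\le\omega|A|\quad(A\in\Lambda'),
\]
with $\omega=C\sqrt{\Delta\log k/\nu}$. Our choice of $\Delta$ makes $\omega$ smaller than any prescribed negative power of $\kappa$.

Extend $f$ holomorphically and evaluate it at $Y+z$, where $Y\in\cG$ and $z$ is complex with $|z|<\zeta$. The quadratic terms cancel. The remainder of the logarithm is bounded by $C$ times the cube of the Schatten $3$-norm of $Y_U+z_U$, which is at most $C\zeta^3+o(1)$. The remainder of the last term is
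\[
i\tr r^\dagger Y_Ur+\tr r^\dagger Y_U(1+iY_U)^{-1}Y_Ur ,
\]
evaluated at $Y+z$. On expanding the factors outside the resolvent, every term containing a block of $Y$ is $o(1)$. The other terms are $O(\zeta^3)$. Hence $|f|\le C\zeta^3\nu$. Lemma \ref{l.gauss}, in the variable $\sqrt\nu\,Y$ and with $R=\zeta\sqrt\nu$, gives
\[
\E\,\chi e^f\ge\tfrac14e^{-C\zeta^3\nu}.
\]

It remains to consider real $Y$ with $\|Y_U\|\le\sqrt\zeta$ at distance $t\ge\zeta/10$ from $\cG$. For such $Y$,
\[
\RE f/\nu\le|Y_Ur|^2+\tfrac14\tr Y_U^4\le C\zeta t^2+o(1).
\]
The distance exceeds $t$ with probability at most $e^{-\nu t^2/2}$, so this region contributes at most $e^{-c_1\zeta^2\nu}$. For small $\zeta$, both this contribution and (\ref{e.tail}) are negligible compared with $e^{-C\zeta^3\nu}$. Thus $\E e^f\ge e^{-\nu}$, which proves Lemma \ref{l.pos}.

\end{document}
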